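# Decompounding under Brownian Noise on Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the step density of a compound Poisson walk on a compact symmetric space of dimension $d$ and rank $r$ can be recovered from $m$ independent observations, each perturbed by Brownian noise of size $\tau\in[0,1]$. The intensity is fixed and known. The density is bi-invariant, inverse invariant, and lies in a given Sobolev ball of order $s>d/2$. Uniformly in $m$ and $\tau$, the minimax mean squared error is of order

$$m^{-2s/(2s+r)}+\Big(\tau^2\,\frac{\log(e+1/u)}{\log(e+u)}\Big)^s,\qquad u=m\tau^{2s+d},$$

and this order is attained without knowing $\tau$. When $r<d$, the logarithmic factor changes direction at $\tau=m^{-1/(2s+d)}$, because the observations that contain no step mask a neighbourhood of the starting point. For $r<d$ and known $\tau$, we also find the exact constants on both sides of this transition, letting first $m\to\infty$ with $u$ fixed and then $u\to0$ or $u\to\infty$. Both constants involve $4/\pi$, which enters through an inverted harmonic oscillator.

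## I. Introduction

Suppose that a random number of random transformations act on an object, and that only its final position is recorded. Recovering the law of a single transformation is called decompounding. The problem was posed on the line by Buchmann and Grübel [2], and on compact Lie groups by Said, Lageman, Le Bihan and Manton [3].

Kennerland [1] treats compact symmetric spaces $M=G/K$. For a step density of smoothness $s$, he constructs an estimator with mean squared error $O(m^{-2s/(2s+d)})$. For $s>d/2$ he also proves the lower bound $m^{-2s/(2s+r)}$ for estimating $K$-invariant densities. He asks whether this gap can be closed, and what happens under Brownian observation noise, particularly noise of unknown size. We show that the two questions are linked: the noise level decides whether the rank or the dimension matters.

### A. Noisy Decompounding in Summary

The walk starts at $p_0=eK$ and takes a Poisson number of steps with mean $\lambda$. With probability $e^{-\lambda}$ it does not move. Without noise, these observations can be recognized and discarded. With noise of size $\tau$, they form a peak of width $\tau$ and height about $\tau^{-d}$, which covers the signal near $p_0$.

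Near a generic point, $K$-invariance reduces the problem to $r$ dimensions. There is no such reduction at $p_0$, which $K$ fixes. An invariant bump of width $\tau$ at $p_0$, of unit Sobolev norm, has squared $L^2$ norm about $\tau^{2s}$. Its signal-to-noise ratio against the peak is therefore

$$u=m\tau^{2s+d}.$$

### B. The Limits of Improvement

Throughout, $\lambda$ is fixed and known, and the step density is bi-invariant, inverse invariant and in a given Sobolev ball of order $s>d/2$. Our first contribution, Theorem 1, is that the minimax risk is of order

$$\psi(m,\tau):=m^{-2s/(2s+r)}+\Big(\tau^2\,\frac{\log(e+1/u)}{\log(e+u)}\Big)^s \tag{1}$$

uniformly in $m\ge1$ and $0\le\tau\le1$. The second term is read as zero when $\tau=0$. For $r<d$ and $\tau=m^{-\beta}$ there are four regimes.

| Noise level | Minimax risk |
|---|---|
| $\beta>1/(2s+r)$ | $m^{-2s/(2s+r)}$ |
| $1/(2s+d)<\beta\le1/(2s+r)$ | $\tau^{2s}(\log m)^{s}$ |
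| $\beta=1/(2s+d)$ | $m^{-2s/(2s+d)}$ |
| $0\le\beta<1/(2s+d)$ | $\tau^{2s}(\log m)^{-s}$ |

Thus, for $r<d$, the rate of [1] can be improved to the rank rate exactly when $\tau\lesssim m^{-1/(2s+r)}(\log m)^{-1/2}$. The rate of [1] itself remains attainable exactly when $\tau\lesssim m^{-1/(2s+d)}$. The second row does not occur on flat tori. In its interior, decompounding is harder than deconvolving individually observed steps, by a factor of at least $(\log m)^{2s}$.

Our second contribution is a single estimator that attains (1) for all $\tau\in[0,1]$ without using $\tau$. It is suggested in [1, Sec. V] that known noise leaves the rate unchanged, and that unknown noise is the obstacle. Theorem 1 shows instead that fixed noise forces the rate $(\log m)^{-s}$, whether or not its size is known.

Our third contribution, Theorem 2, gives exact constants for $r<d$ and known $\tau$, when $m\to\infty$ first and then $u\to\infty$ or $u\to0$. For large $u$, the risk is that of a frequency cutoff at $\tau^{-1}\sqrt{(4/\pi)\log u}$. For small $u$, it is that of losing all information in a ball of radius $\tau\sqrt{(4/\pi)\log(1/u)}$.

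Logarithmic rates at a fixed noise level are familiar, both on the sphere [5] and for compound Poisson processes with a Gaussian component on the line [6], [7]. Fan [4] studied small noise in ordinary deconvolution. The closest work on a blurred atom is that of Gugushvili, van Es and Spreij [8], where the noise is fixed and the atom does not change the rate. Upper bounds in the quotient dimension for directly observed invariant densities appear in [9], and the Fisher information of deconvolution near Gaussian laws is studied in [10]. To our knowledge, the transition in (1) and the constants in Theorem 2 are new.

We borrow several tools: the logarithmic coefficient estimator from [1], [3], estimation of the variance by spectral regression from [7], and optimal recovery by penalized least squares from [11]. The logarithmic convexity of Gaussian-weighted norms is in the spirit of [12].

### C. Outline

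Section II collects the background. Section III states the statistical assumptions and constructs two estimators. Section IV combines them and proves matching lower bounds. Section V treats the critical noise level, and Section VI concludes.

### D. Notation and Conventions

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless indicated otherwise, constants depend only on $M,\lambda,s,Q$. The notation $a\sim b$ means $a/b\to1$. An unlabelled norm is the $L^2$ norm. Clipping to an interval means replacing a number by the nearest point of that interval.

## II. Background

### A. Preliminaries

Let $G$ be a compact connected Lie group, and let $M=G/K$ be a symmetric space with the metric induced by a bi-invariant metric on $G$. It has non-negative curvature. We write $V$ for its Riemannian volume, $dx$ for its normalized volume measure, and $|x|$ for the distance from $x$ to $p_0$.

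Enumerate the spherical functions as $\phi_0=1,\phi_1,\dots$, with $-\Delta\phi_j=\kappa_j\phi_j$ and $0=\kappa_0<\kappa_1\le\cdots$. Let $d_j$ be the dimension of the corresponding representation. Then $|\phi_j|\le1$, complex conjugation permutes the $\phi_j$, and the functions $\sqrt{d_j}\phi_j$ form an orthonormal basis of the $K$-invariant part of $L^2(M)$ [13].

For a measure or function $\mu$, put $\hat\mu_j=\int\overline{\phi_j}\,d\mu$. Convolution of invariant measures multiplies these coefficients. Weyl's law and the Cartan–Helgason theorem give

$$D(T):=\sum_{\kappa_j\le T}d_j\sim\frac{V}{(2\pi)^d}\operatorname{vol}\{\xi\in\mathbb R^d:|\xi|^2\le T\},\qquad \#\{j:\kappa_j\le T\}\asymp T^{r/2}, \tag{2}$$

the first as $T\to\infty$ and the second for $T\ge1$; see [1, Sec. IV].

For invariant $f$, let $\|f\|_{H^s}^2=\sum_jd_j(1+\kappa_j^s)|\hat f_j|^2$. For $s>d/2$, the Cauchy–Schwarz inequality gives

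$$\|f\|_\infty\le\sum_jd_j|\hat f_j|\lesssim\|f\|_{H^s}. \tag{3}$$

We call a function *symmetric* if it is real-valued, $K$-invariant and has real coefficients. The symmetric probability densities are exactly the bi-invariant, inverse invariant step densities of [1].

### B. Heat Kernels

Let $q_\tau=\sum_jd_je^{-\tau^2\kappa_j/2}\phi_j$, so that $q_\tau*w=e^{\tau^2\Delta/2}w$. Let $q_0$ be the point mass at $p_0$. For $0<\tau\le2$ and any $\delta>0$,

$$V(2\pi\tau^2)^{-d/2}e^{-|x|^2/2\tau^2}\le q_\tau(x)\le C_\delta\tau^{-d}e^{-|x|^2/(2+\delta)\tau^2}, \tag{4}$$

by [14] and [15]. Also $|\partial q_\tau/\partial(\tau^2)|\lesssim\tau^{-d-2}e^{-|x|^2/3\tau^2}$ [16]. Consequently

$$\int_{|x|>\rho}\Big(q_\tau+\tau^2\Big|\frac{\partial q_\tau}{\partial(\tau^2)}\Big|\Big)dx\lesssim e^{-\rho^2/4\tau^2}. \tag{5}$$

For $t>0$ and $y\in T_{p_0}M\cong\mathbb R^d$, the small-time expansion [17, Ch. VI] gives

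$$\tau^dq_{\tau\sqrt t}(\operatorname{Exp}\tau y)\to V(2\pi t)^{-d/2}e^{-|y|^2/2t}\qquad(\tau\to0). \tag{6}$$

We also use two standard principles.

- *Integrated maximum principle* [18, Thm. 12.1]. If $\xi(t,x)$ is Lipschitz and $\partial_t\xi+\frac12|\nabla\xi|^2\le0$, then $\int|e^{t\Delta}w|^2e^{\xi}\,dx$ is non-increasing in $t$.
- *Finite propagation speed* [19]. If $F$ is even and integrable, and its Fourier transform is supported in $[-\rho,\rho]$, then $\sum_jd_jF(\sqrt{\kappa_j})\phi_j$ is supported in $\{|x|\le\rho\}$.

## III. Fourier Coefficient Estimators

### A. Statistical Assumptions

**Assumption 1.** The observations $Z_1,\dots,Z_m$ are independent. Each is obtained by starting at $p_0$, taking a Poisson number of steps with density $f$, and then running a Brownian motion with generator $\Delta/2$ for time $\tau^2$. The Poisson mean $\lambda>0$ is fixed and known, and $0\le\tau\le1$.

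**Assumption 2.** For given $s>d/2$ and $Q>1$, the density $f$ belongs to the set $\mathcal F$ of symmetric probability densities with $\|f\|_{H^s}\le Q$.

This is the model of [1, Sec. V], with $\lambda=t\Lambda$. Without inverse invariance, identifiability can fail for large $\lambda$ even on the circle [20].

Put $w_f=\sum_{n\ge1}\lambda^nf^{*n}/n!$, whose coefficients are $e^{\lambda\hat f_j}-1$. The law of one observation is

$$g=e^{-\lambda}(q_\tau+q_\tau*w_f),\qquad \hat g_j=\exp\big(\lambda(\hat f_j-1)-\tau^2\kappa_j/2\big). \tag{7}$$

Since $|\hat f_j|\le1$, we have $\|w_f\|_\infty\lesssim\|w_f\|_{H^s}\lesssim1$. We write $\mathbb P_m$ for the empirical measure, and define

$$R(m,\tau)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2,$$

where the estimators $\tilde f$ may use $\tau$.

In the rest of this section, we are given only a number $\sigma\in[0,1]$ with $\tau\le\sigma\le C_0\tau$, for a known constant $C_0$. Put $u_\sigma=m\sigma^{2s+d}$.

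### B. Estimation of the Noise Level

Suppose $\sigma>0$. Clip $m^{-1}\sum_i\operatorname{Re}\phi_j(Z_i)$ to the interval $[e^{-2\lambda-\sigma^2\kappa_j/2},1]$, which contains $\hat g_j$, and call the result $a_j$. The Lipschitz bound for the logarithm on this interval gives

$$y_j:=1+\frac{\log a_j}{\lambda}=\hat f_j-\frac{\tau^2\kappa_j}{2\lambda}+\zeta_j,\qquad \mathbb E\zeta_j^2\lesssim\frac{e^{\sigma^2\kappa_j}}{m}. \tag{8}$$

Set

$$T=\kappa_1+\frac{\log(e+u_\sigma)}{2\sigma^2},\qquad S=\sum_{\kappa_j\le T}d_j\kappa_j^{s+2}\asymp T^{s+2+d/2}.$$

Define $\tilde\tau^2$ by clipping $-2\lambda S^{-1}\sum_{\kappa_j\le T}d_j\kappa_j^{s+1}y_j$ to $[\sigma^2/C_0^2,\sigma^2]$.

**Proposition 1.** *Let $\sigma>0$. If $u_\sigma\le1$, then $\mathbb E(\tilde\tau^2-\tau^2)^2\lesssim\sigma^4/m$. If $u_\sigma\ge1$, then the estimator*

$$\tilde f=\sum_{\kappa_j\le T}d_j\Big(y_j+\frac{\tilde\tau^2\kappa_j}{2\lambda}\Big)\phi_j$$

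*satisfies $\mathbb E\|\tilde f-f\|^2\lesssim T^{-s}$.*

*Proof.* The choice of $T$ gives

$$\frac{T^{s+d/2}e^{\sigma^2T}}{m}\lesssim\frac{(\log(e+u_\sigma))^{s+d/2}\sqrt{e+u_\sigma}}{u_\sigma}\lesssim\max(1,u_\sigma^{-1}).$$

By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E(\tilde\tau^2-\tau^2)^2\le\frac{4\lambda^2}{S}\sum_{\kappa_j\le T}d_j\kappa_j^s\,\mathbb E(\hat f_j+\zeta_j)^2\lesssim T^{-s-2-d/2}\max(1,u_\sigma^{-1}).$$

For $u_\sigma\le1$ this is $O(\sigma^4/m)$. For $u_\sigma\ge1$, the risk of $\tilde f$ is at most a constant times

$$T^{d/2}e^{\sigma^2T}/m+T^{2+d/2}\,\mathbb E(\tilde\tau^2-\tau^2)^2+T^{-s}\lesssim T^{-s}.\qquad\square$$

### C. Estimation Away from the Base Point

For $u_\sigma<1$, the peak makes the variance of this estimator too large. We discard the observations near $p_0$ and fit the remaining ones by least squares. Put

$$\rho=2\sigma\sqrt{\log(e+1/u_\sigma)}+m^{-1/(2s+r)}.$$

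When $\sigma=0$, omit the first term and set $\tilde\tau=0$.

**Proposition 2.** *If $u_\sigma<1$, there is an estimator, using $\sigma$ but not $\tau$, with $\mathbb E\|\tilde f-f\|^2\lesssim\rho^{2s}$.*

*Proof.* Let $T'=c_0\rho^{-2}$, where $c_0$ is a small constant. If $T'<1$, the estimator $\tilde f=1$ suffices. Otherwise, by (2), we can choose $c_0$ so that $D(T')\int_{|x|\le\rho}dx\le1/2$.

Let $\chi$ be the indicator of $\{|x|>\rho\}$, and put $P\mu=\sum_{\kappa_j\le T'}d_j\hat\mu_j\phi_j$. Every $h$ in the range of $P$ satisfies $\|h\|_\infty^2\le D(T')\|h\|^2$. Hence $\Gamma=P\chi P\ge1/2$ on that range. Define

$$\tilde b=\Gamma^{-1}P\big[\chi(e^\lambda\mathbb P_m-q_{\tilde\tau})\big],\qquad b=q_\tau*w_f.$$

By (7),

$$\Gamma(\tilde b-Pb)=e^\lambda P\chi(\mathbb P_m-g)+P\chi(q_\tau-q_{\tilde\tau})+P\chi(b-Pb).$$

We bound the three terms in mean square. For $\sigma>0$ we have $e^{-\rho^2/4\sigma^2}\le u_\sigma$ and $D(T')\lesssim\sigma^{-d}$. For $\sigma=0$, all contributions of $\chi q_\tau$ and $\chi q_{\tilde\tau}$ vanish.

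Since $b$ is bounded, (2) and (5) bound the first term by a constant times

$$\frac1m\int\chi\sum_{\kappa_j\le T'}d_j|\phi_j|^2\,dg\lesssim\frac{\rho^{-r}+\sigma^{-d}u_\sigma}{m}\lesssim\rho^{2s}.$$

By (5) and Proposition 1, the second is at most

$$D(T')\,\mathbb E\|\chi(q_\tau-q_{\tilde\tau})\|_{L^1}^2\lesssim\sigma^{-d}u_\sigma^2/m\lesssim\rho^{2s}.$$

The third is at most $(T')^{-s}\|w_f\|_{H^s}^2\lesssim\rho^{2s}$.

Now put $\tilde w=e^{-\tilde\tau^2\Delta/2}\tilde b$. Since $\sigma^2T'\lesssim1$,

$$\|\tilde w-Pw_f\|\lesssim\|\tilde b-Pb\|+T'|\tilde\tau^2-\tau^2|.$$

The last term has mean square $O(1/m)=O(\rho^{2s})$.

Finally, for $\kappa_j\le T'$, clip the real part of the $j$th coefficient of $\tilde w$ to $[e^{-\lambda}-1,e^\lambda-1]$ and apply $x\mapsto\lambda^{-1}\log(1+x)$. This Lipschitz operation sends the $j$th coefficient of $w_f$ to $\hat f_j$. Use the results as the coefficients of $\tilde f$, and set the remaining ones to zero. The omitted coefficients contribute $O((T')^{-s})$. $\square$

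## IV. Decompounding Estimators

**Theorem 1.** *Under Assumptions 1 and 2, $R(m,\tau)\asymp\psi(m,\tau)$ uniformly in $m\ge1$ and $\tau\in[0,1]$. Moreover, one estimator, which does not use $\tau$, has risk $O(\psi(m,\tau))$ uniformly in $f\in\mathcal F$ and $\tau\in[0,1]$.*

*Proof.* The lower bound is the combination of Propositions 3 and 4 below. For the upper bound we may assume $m\ge2$.

For $\tau>0$ we have $g\lesssim\tau^{-d}$, so $\mathbb P(|Z|\le c_1\tau)\le e^{-\lambda}/4$ for a small constant $c_1$. By (5), $\mathbb P(|Z|\le C_1\tau)\ge3e^{-\lambda}/4$ for a large constant $C_1$, and this also holds at $\tau=0$.

Let $\rho_*$ be the empirical $e^{-\lambda}/2$-quantile of $|Z_i|$ in the first half of the sample. By Hoeffding's inequality, $\sigma=\min(1,\rho_*/c_1)$ satisfies $\tau\le\sigma\le C_0\tau$, with $C_0=C_1/c_1$, except with probability $O(e^{-cm})$.

Conditionally on $\sigma$, apply Proposition 1 or 2 to the second half of the sample, and project the result onto the closed convex set $\mathcal F$. The exceptional event contributes $O(e^{-cm})$ to the risk. Changing $m$ and $\tau$ by bounded factors changes $\psi$ by a bounded factor, so the total risk is $O(\psi(m,\tau))$. $\square$

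For comparison, suppose that we observed single noisy steps, with law $q_\tau*f$, and that $\tau=m^{-\beta}$ were known, with $\beta<1/(2s+r)$. This law has a bounded density. Inverting the noise on $\kappa_j\le T$ then has risk $O(T^{r/2}e^{\tau^2T}/m+T^{-s})$. For $T=c\tau^{-2}\log m$ with $c=c(\beta)$ small, this is $O(\tau^{2s}(\log m)^{-s})$. This proves the comparison made after the table.

### A. Lower Bounds Caused by the Noise

We choose alternatives for which the law of the data is linear in the perturbation. For a symmetric $w$ with all $|\hat w_j|\le1/2$, let

$$f^w=1+\lambda^{-1}\sum_{j\ge1}d_j\log(1+\hat w_j)\phi_j.$$

By (3), $f^w\in\mathcal F$ whenever $\|w\|_{H^s}$ is small enough. By (7), the corresponding law is

$$g^w=e^{-\lambda}q_\tau+1-e^{-\lambda}+e^{-\lambda}(q_\tau*w-\hat w_0). \tag{9}$$

For $\tau>0$, define

$$I_\tau(w)=\int(q_\tau*w)^2e^{|x|^2/2\tau^2}\,dx.$$

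The Cauchy–Schwarz inequality gives $\hat w_0^2\le\int(q_\tau*w)^2/q_\tau$. Hence (9) and the lower bound in (4) give $\chi^2(g^{\pm w},g^0)\le C\tau^dI_\tau(w)$. The total variation distance between the laws of the two samples is therefore at most $(\exp(Cm\tau^dI_\tau(w))-1)^{1/2}$.

Also $\frac12\|f^w-f^{-w}\|\ge\lambda^{-1}\|w-\hat w_0\|$. By the parallelogram law, any estimator has average risk under $f^{\pm w}$ at least $\frac14\|f^w-f^{-w}\|^2$ times one minus the total variation distance. Thus, whenever $f^{\pm w}\in\mathcal F$,

$$R(m,\tau)\ge\lambda^{-2}\|w-\hat w_0\|^2\Big(1-\sqrt{e^{Cm\tau^dI_\tau(w)}-1}\Big). \tag{10}$$

**Proposition 3.** *For $0<\tau\le1$, we have $R(m,\tau)\gtrsim\big(\tau^2\log(e+1/u)/\log(e+u)\big)^s$.*

*Proof.* Let $w$ be the function of Lemma 2 below, with parameters $a$ and $k$. We apply (10) to $\varepsilon a^sw$, for a small constant $\varepsilon$. This gives $R(m,\tau)\gtrsim a^{2s}$, provided that

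$$m\tau^da^{2s}I_\tau(w)\lesssim1.$$

Let $\eta$ be a small constant.

If $u\ge1$, take $k=\max(k_0,\lceil\log u\rceil)$ and $a=\eta\tau/\sqrt k$. Lemmas 1 and 2 give

$$I_\tau(w)\lesssim e^{24\eta^2k}(16\eta^2)^{k/2}\le e^{-k}\le1/u.$$

The condition follows, since $a\le\tau$.

If $u<1$, put $L=\log(e+1/u)$, and take $k=k_0$ and $a=\eta\tau\sqrt L$. The quantity $\tau^2L\le\tau^2\log(e+\tau^{-2s-d})$ is bounded, so $a\le a_0$ for small $\eta$. Lemma 1 gives $I_\tau(w)\le e^{24k_0^2\eta^2L}\le e^{L/2}$. The condition follows, since $uL^se^{L/2}\lesssim1$. $\square$

### B. Lower Bounds Caused by the Rank

The next statement transfers [1, Prop. 7] from direct observations to the present model.

**Proposition 4.** *For $0\le\tau\le1$, we have $R(m,\tau)\gtrsim m^{-2s/(2s+r)}$.*

*Proof.* Let $N=\lceil m^{r/(2s+r)}\rceil$. By (2), there are $N$ orthonormal functions $e_i$, each a multiple of some $\operatorname{Re}\phi_j$ with $0<\kappa_j\lesssim N^{2/r}$. For $\alpha\in\{\pm1\}^N$, put $w_\alpha=\varepsilon m^{-1/2}\sum_i\alpha_ie_i$. Then $\|w_\alpha\|_{H^s}\lesssim\varepsilon$.

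For small $\varepsilon$, all the $f^{w_\alpha}$ belong to $\mathcal F$, and the part of (9) after $e^{-\lambda}q_\tau$ is bounded below. Changing one sign therefore gives a $\chi^2$ divergence of $O(\varepsilon^2/m)$. It changes only the $e_i$-component of $f^{w_\alpha}$, and does so by at least $2\varepsilon m^{-1/2}/\lambda$. Assouad's lemma [21, Thm. 2.12] gives $R(m,\tau)\gtrsim N/m$. $\square$

### C. Proofs of Lemmas

**Lemma 1.** *If $w\in L^2(M)$ is real, $K$-invariant and supported in $\{|x|\le\rho\}$, then*

$$I_\tau(w)\le e^{3\rho^2/2\tau^2}\|q_\tau*w\|^{1/2}\|w\|^{3/2}.$$

*Proof.* Apply the integrated maximum principle with $\xi=|x|^2/(2t+\tau^2/2)$, between $t=0$ and $t=\tau^2/2$. It gives

$$\int(q_\tau*w)^2e^{2|x|^2/3\tau^2}dx\le e^{2\rho^2/\tau^2}\|w\|^2.$$

Now use Hölder's inequality with exponents $4$ and $4/3$. $\square$

**Lemma 2.** *Let $k_0=\lceil s+d\rceil$. There is $a_0>0$ with the following property. For $0<a\le a_0$ and every integer $k\ge k_0$, there is a symmetric $w$, supported in $\{|x|\le4ka\}$, with $\hat w_0=0$, $\|w\|=1$, and*

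$$\|w\|_{H^s}\lesssim a^{-s},\qquad \|q_\tau*w\|\lesssim(16ka^2/\tau^2)^k\quad\text{for }a\le\tau\le1.$$

*The constants do not depend on $a$, $k$ or $\tau$.*

*Proof.* Let $\Phi(x)=\sin^4(x)/x^2$ and $v=\sum_jd_j\Phi(a\sqrt{\kappa_j})^k\phi_j$. We take $w=v/\|v\|$. The support statement follows from finite propagation speed, since $\Phi$ has exponential type $4$.

We have $\Phi(x)\le\min(x^2,x^{-2})$, and $\Phi\ge1/8$ on $[1,2]$. For small $a_0$, (2) therefore gives $\|v\|^2\gtrsim8^{-2k}a^{-d}$.

The terms of $\|v\|_{H^s}^2$ with $a\sqrt{\kappa_j}\le3$ sum to $O(a^{-2s}\|v\|^2)$. The others sum to at most

$$3^{-4(k-k_0)}\sum_{a\sqrt{\kappa_j}>3}d_j(1+\kappa_j^s)(a\sqrt{\kappa_j})^{-4k_0}\lesssim9^{-2k}a^{-2s-d}\lesssim a^{-2s}\|v\|^2.$$

Finally, $x^{2k}e^{-x/2}\le(2k)^{2k}$ for $x\ge0$, so

$$\|q_\tau*v\|^2\le\sum_jd_j(a^2\kappa_j)^{2k}e^{-\tau^2\kappa_j}\lesssim(2ka^2/\tau^2)^{2k}\tau^{-d}.$$

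Divide by $\|v\|^2$ and use $a\le\tau$. $\square$

## V. The Critical Noise Level

In this section $r<d$, so that $d\ge2$ and $s>1$. Put $Q_0=Q^2-1$. For fixed $u>0$, let $\tau_m=(u/m)^{1/(2s+d)}$, and define

$$\underline R(u)=\liminf_{m\to\infty}\tau_m^{-2s}R(m,\tau_m),\qquad \overline R(u)=\limsup_{m\to\infty}\tau_m^{-2s}R(m,\tau_m).$$

Let $\mu_s$ be the minimum of $\|(-\Delta)^{s/2}w\|^2$ over all $w\in H^s(\mathbb R^d)$ that have $\|w\|=1$ and vanish outside the unit ball. The Green function of this problem is positive for every $s>0$ [22]. The lowest eigenvalue is therefore simple, and the minimizer is radial.

**Theorem 2.** *Under Assumptions 1 and 2, with $r<d$,*

$$\underline R(u)\sim\overline R(u)\sim Q_0\Big(\frac{\pi}{4\log u}\Big)^s\qquad(u\to\infty),$$

$$\underline R(u)\sim\overline R(u)\sim\frac{Q_0}{\mu_s}\Big(\frac4\pi\log\frac1u\Big)^s\qquad(u\to0).$$

The theorem follows from Propositions 5 and 6 by taking the limit in $u$ and then letting $\varepsilon\to0$.

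### A. Reduction to the Tangent Space

On $\mathbb R^d$, define

$$I(w)=\int|e^{\Delta/2}w|^2e^{|y|^2/2}\,dy,\qquad \mathcal Q_u(w)=\|(-\Delta)^{s/2}w\|^2+uI(w).$$

Let $\mathcal E(u)$ be the infimum of $\mathcal Q_u(w)$ over all $w\in H^s(\mathbb R^d)$ with $\|w\|=1$. Let $\mathcal E^\sharp(u)\ge\mathcal E(u)$ be the same infimum restricted to real linear combinations of the Gaussians $\gamma_b=e^{-b|y|^2/2}$ with $b>1$.

**Proposition 5.** *For every small $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $u>0$,*

$$\frac{(1-C\sqrt\varepsilon)Q_0}{\mathcal E^\sharp(u/\varepsilon)}\le\underline R(u)\le\overline R(u)\le\frac{(1+C\varepsilon)Q_0}{\mathcal E(c_\varepsilon u)}.$$

*Proof.* Write $\tau=\tau_m$.

*Lower bound.* Let $\varphi=\sum_ic_i(2\pi t_i)^{-d/2}e^{-|y|^2/2t_i}$ have unit norm, with real $c_i$ and $0<t_i<1$. Put

$$\varphi_\tau=(\tau^d/V)^{1/2}\sum_ic_iq_{\tau\sqrt{t_i}}.$$

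By Weyl's law, $\|\varphi_\tau\|\to1$ and $\tau^s\|\varphi_\tau\|_{H^s}\to\|(-\Delta)^{s/2}\varphi\|$. Moreover $I_\tau(\varphi_\tau)\to I(\varphi)$, by (6) and dominated convergence in normal coordinates. The upper bound in (4) provides the domination, because $1+t_i<2$.

Set

$$w=\lambda\tau^s\Big(\frac{(1-\varepsilon)Q_0}{\mathcal Q_{u/\varepsilon}(\varphi)}\Big)^{1/2}\varphi_\tau.$$

Then $\sum_jd_j|\hat w_j|=O(\tau^{s-d/2})\to0$ and $\limsup\|w\|_{H^s}^2\le(1-\varepsilon)\lambda^2Q_0$. Hence $f^{\pm w}\in\mathcal F$ for large $m$. Also $\hat w_0=o(\tau^s)$ and $\limsup m\tau^dI_\tau(w)\le\varepsilon\lambda^2Q_0$. Apply (10) and optimize over $\varphi$.

*Upper bound.* We first smooth the data slightly, so that the sampling error has finite weighted norm. Put

$$\sigma=\tau\sqrt{1+\varepsilon},\qquad W=\min(e^{|x|^2/2\sigma^2},\sigma^{-1/2}),\qquad\|h\|_W^2=\int|h|^2W\,dx.$$

Let $k_z$ be the $K$-average of the heat kernel $q_{\tau\sqrt\varepsilon}$ recentred at $z$. By (7),

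$$Y:=\frac{e^\lambda}{m}\sum_ik_{Z_i}-q_\sigma=q_\sigma*w_f+\zeta,\qquad \mathbb E\|\zeta\|_W^2\le\frac{e^{2\lambda}}m\int\|k_z\|_W^2\,dg(z).$$

The bounded part of $g$ contributes to the last integral at most

$$C\sigma^{-1/2}\sum_je^{-\varepsilon\tau^2\kappa_j}\le C_\varepsilon\tau^{-r-1/2}\le C_\varepsilon\tau^{-d}.$$

This is where $r<d$ is used. For the part $e^{-\lambda}q_\tau$, remove the $K$-average by Jensen's inequality, and use

$$\frac{|x|^2}{2+2\varepsilon}\le\frac{|z|^2}{2+\varepsilon/2}+\frac{\operatorname{dist}(x,z)^2}{3\varepsilon/2}.$$

By (4) with $\delta=\varepsilon/4$, this part also contributes at most $C_\varepsilon\tau^{-d}$. Thus $\mathbb E\|\zeta\|_W^2\le C_\varepsilon\tau^{2s}/u$. Choose $c_\varepsilon$ so that $\alpha=c_\varepsilon u\sigma^{-2s}$ satisfies $\alpha\mathbb E\|\zeta\|_W^2\le\varepsilon\lambda^2Q_0$.

Since $|\hat f_j|\le Q\kappa_j^{-s/2}$, we can choose $T_0$, independent of $f$ and $m$, such that

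$$|e^{\lambda\hat f_j}-1|\le\min\big(\varepsilon,(1+\varepsilon)\lambda|\hat f_j|\big)\qquad\text{for }\kappa_j>T_0.$$

Put $J(w)=\sum_{\kappa_j>T_0}d_j\kappa_j^s|\hat w_j|^2$. Then $J(w_f)\le(1+\varepsilon)^2\lambda^2Q_0$.

Let $\tilde w$ minimize $J(w)+\alpha\|q_\sigma*w-Y\|_W^2$ over the invariant functions in $H^s(M)$. The minimizer exists because, for each $m$, the quadratic part is equivalent to the squared $H^s$ norm. This is an orthogonal projection problem, so Pythagoras' theorem gives, for $h=\tilde w-w_f$,

$$J(h)+\alpha\|q_\sigma*h\|_W^2\le J(w_f)+\alpha\|\zeta\|_W^2.$$

We have $J(h)\ge\|(-\Delta)^{s/2}h\|^2-T_0^s\|h\|^2$. By Lemma 3 below, the left side is therefore at least $\sigma^{-2s}(\mathcal E(c_\varepsilon u)-o(1))\|h\|^2$, uniformly in $h$. Hence

$$\limsup_{m\to\infty}\ \tau^{-2s}\sup_{f\in\mathcal F}\mathbb E\|\tilde w-w_f\|^2\le\frac{(1+C\varepsilon)\lambda^2Q_0}{\mathcal E(c_\varepsilon u)}.$$

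For $\kappa_j>T_0$, estimate $\hat f_j$ by clipping the real part of the $j$th coefficient of $\tilde w$ to $[-\varepsilon,\varepsilon]$ and applying $\lambda^{-1}\log(1+\cdot)$. This operation has Lipschitz constant $\lambda^{-1}(1-\varepsilon)^{-1}$. For the finitely many other $j$, use $y_j+\tau^2\kappa_j/2\lambda$ from (8). Their total mean squared error is $O(1/m)=o(\tau^{2s})$. $\square$

### B. The Inverted Harmonic Oscillator

Let $H=\Delta+|y|^2$ on $L^2(\mathbb R^d)$. It is essentially self-adjoint on the Schwartz space. The group $e^{i\theta H}$ preserves that space, and acts linearly by conjugation on the position and momentum operators [23, Ch. 4].

Lemma 4 below shows that

$$I(w)=\|e^{\pi H/8}w\|^2.$$

This identity explains both limits. The symbol of $H$ is $|y|^2-|\xi|^2$, so we expect the data to miss the part of phase space where $|\xi|^2-|y|^2>\frac4\pi\log u$. For $u>1$ this region contains only high frequencies. For $u<1$ it contains a whole ball at frequency zero. The next proposition makes this precise.

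**Proposition 6.** *For $s\ge1$, both $\mathcal E(u)$ and $\mathcal E^\sharp(u)$ are asymptotic to $(\frac4\pi\log u)^s$ as $u\to\infty$, and to $\mu_s(\frac4\pi\log\frac1u)^{-s}$ as $u\to0$.*

*Proof.* Put $L=|\log u|$.

*Upper bounds on $\mathcal E^\sharp$.* We use the functions $w_L$ of Lemma 5.

For $u\to0$, take $\varphi$ supported in $\{|y|^2<4/\pi\}$, and $F$ supported in $(-\infty,4/\pi)$. Then $uI(w_L)$ is exponentially small in $L$, and $\|w_L\|\to1$. Hence

$$\limsup L^s\mathcal E^\sharp(u)\le\|(-\Delta)^{s/2}\varphi\|^2.$$

By dilating and mollifying the radial minimizer, we can make the right side arbitrarily close to $(\pi/4)^s\mu_s$.

For $u\to\infty$, take $\varphi$ supported in $\{4/\pi<|y|^2<4/\pi+\varepsilon\}$, and $F$ supported in $(4/\pi,\infty)$. Now $uI(\widehat{w_L})$ is exponentially small. Hence

$$\limsup L^{-s}\mathcal E^\sharp(u)\le\big\||y|^s\varphi\big\|^2\le(4/\pi+\varepsilon)^s.$$

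*Lower bounds on $\mathcal E$.* Let $\|w\|=1$ and $0<z\le\pi/8$. Lemma 4 and Hölder's inequality for the spectral measure of $H$ give

$$\int\big|e^{\frac12\tan(2z)\Delta}w\big|^2e^{\frac12\sin(4z)|y|^2}dy\le I(w)^{8z/\pi}. \tag{11}$$

Put $n=\|\nabla w\|^2$. Dropping the weight and using Jensen's inequality shows that the left side is at least $e^{-n\tan 2z}$. Letting $z\to0$, we obtain $I(w)\ge e^{-\pi n/4}$. Since $s\ge1$, Jensen's inequality also gives $\|(-\Delta)^{s/2}w\|^2\ge n^s$. Therefore

$$\mathcal E(u)\ge\inf_{n\ge0}\big(n^s+ue^{-\pi n/4}\big)\sim\Big(\frac4\pi\log u\Big)^s\qquad(u\to\infty).$$

For $u\to0$, take unit vectors $w$ with $\mathcal Q_u(w)\le\mathcal E(u)+o(L^{-s})$. The upper bound already proved gives $\mathcal Q_u(w)=O(L^{-s})$. Thus $I(w)\le e^L$ for large $L$, and the unit vectors $v_L(y)=L^{d/4}w(\sqrt L\,y)$ are bounded in $H^s$.

Fix $p>0$ and take $z=p/(2L)$ in (11). This gives

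$$\int|e^{\varepsilon_L\Delta}v_L|^2e^{p_L|y|^2}dy\le e^{4p/\pi},\qquad\text{with }\varepsilon_L\to0,\quad p_L\to p.$$

The $H^s$ bound implies $\|e^{\varepsilon_L\Delta}v_L-v_L\|\to0$, so no mass escapes to infinity. By Rellich's theorem, every sequence $L\to\infty$ has a subsequence along which $v_L$ converges in $L^2$ to a unit vector $v$.

Fatou's lemma gives $\int|v|^2e^{p|y|^2}dy\le e^{4p/\pi}$ for every $p>0$. Hence $v$ vanishes outside $\{|y|^2\le4/\pi\}$. Lower semicontinuity now yields $\liminf L^s\mathcal E(u)\ge(\pi/4)^s\mu_s$. $\square$

### C. Proofs of Lemmas

**Lemma 3.** *Let $u>0$ and $\sigma_n\to0$, and put $W_n=\min(e^{|x|^2/2\sigma_n^2},\sigma_n^{-1/2})$. If $h_n\in H^s(M)$ and $\|h_n\|=1$, then*

$$\liminf_n\Big(\|(-\sigma_n^2\Delta)^{s/2}h_n\|^2+u\int|e^{\sigma_n^2\Delta/2}h_n|^2W_n\,dx\Big)\ge\mathcal E(u).$$

*Proof.* Pass to a subsequence that realizes the lower limit, which we may assume is finite. Use the coordinates $x=\operatorname{Exp}(\sigma_ny)$ on the complement of the cut locus. Multiplying by the square root of the Jacobian and extending by zero embeds $L^2(M)$ isometrically in $L^2(\mathbb R^d)$, with $|x|=\sigma_n|y|$. Let $D_n$ be the image of $-\sigma_n^2\Delta$, extended by zero on the orthogonal complement.

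For $\varphi\in C_c^\infty(\mathbb R^d)$ we have $D_n\varphi\to-\Delta\varphi$. Hence

$$(1+D_n)^{-1}(1-\Delta)\varphi-\varphi=(1+D_n)^{-1}(-\Delta-D_n)\varphi\to0.$$

Since the functions $(1-\Delta)\varphi$ are dense, the resolvents converge strongly. Therefore $F(D_n)\to F(-\Delta)$ strongly for every bounded continuous $F$ [24, Thm. VIII.20].

We may assume that $h_n$ converges weakly to some $h$. The functions $e^{-D_n/2}h_n$ are bounded in $H^1_{\rm loc}$, and the weighted bound prevents their mass from escaping to infinity. They therefore converge strongly, and their limit is $e^{\Delta/2}h$. It follows that $e^{-D_n/2}(h_n-h)\to0$.

Let $\Pi_n$ be the spectral projection of $D_n$ onto $[0,A]$. Then

$$\|\Pi_n(h_n-h)\|\le e^{A/2}\|e^{-D_n/2}(h_n-h)\|\to0,\qquad\|\Pi_nh_n\|\ge1-O(A^{-s/2}).$$

Letting $A\to\infty$ gives $\|h\|=1$, so $h_n\to h$ strongly. Truncate $D_n$ and $W_n$ at a fixed level, pass to the limit, and remove the truncation by monotone convergence. The lower limit is then at least $\mathcal Q_u(h)\ge\mathcal E(u)$. $\square$

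The next lemma is Mehler's formula at imaginary frequency. We include a proof because the domains matter here.

**Lemma 4.** *For $0<z\le\pi/8$ and $w\in L^2(\mathbb R^d)$,*

$$\|e^{zH}w\|^2=\int\big|e^{\frac12\tan(2z)\Delta}w\big|^2e^{\frac12\sin(4z)|y|^2}dy,$$

*where the left side is $+\infty$ outside the domain of $e^{zH}$.*

*Proof.* The right side equals $\|A_zw\|^2$, where

$$A_zw(x)=(\cos2z)^{-d/2}e^{\frac12\tan(2z)|x|^2}\big(e^{\frac12\tan(2z)\Delta}w\big)(x/\cos2z).$$

The operator $A_z$ has the positive symmetric kernel

$$(2\pi\sin2z)^{-d/2}\exp\Big(-\frac{(|x|^2+|y|^2)\cos2z-2x\cdot y}{2\sin2z}\Big).$$

The tangent function maps the strip $\pi/4<\operatorname{Re}\beta<\pi/2$ onto the connected set

$$\Omega=\{b:\operatorname{Re}b>0,\ |b|>1\}.$$

Consider $\varphi=\gamma_be^{\eta\cdot y}$, with $b=\tan\beta\in\Omega$ and $\eta\in\mathbb C^d$. Direct computation shows that $\varphi_z=A_z\varphi$ solves $\partial_z\varphi_z=H\varphi_z$ with $\varphi_0=\varphi$, and that it is a multiple of

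$$\gamma_{\tan(\beta-2z)}\exp\Big(\frac{\cos\beta}{\cos(\beta-2z)}\,\eta\cdot y\Big). \tag{12}$$

It extends holomorphically, with values in the Schwartz space, to a neighbourhood of the strip $0\le\operatorname{Re}z\le\pi/8$. By uniqueness, $\varphi_{i\theta}=e^{i\theta H}\varphi$ for real $\theta$. Pairing with vectors of bounded spectral support and continuing analytically shows that $\varphi$ is in the domain of $e^{zH}$, and that $e^{zH}\varphi=A_z\varphi$.

The span of these $\varphi$ is dense in $L^2$, and by (12) it is invariant under $e^{i\theta H}$. It is therefore a core for $e^{zH}$. Indeed, suppose that $v$ is orthogonal to it in the graph norm, and let $\nu$ be the complex spectral measure of $H$ for the pair $(\varphi,v)$. Then $\int e^{i\theta\omega}(1+e^{2z\omega})\,d\nu(\omega)=0$ for all real $\theta$. Hence $\nu=0$ for every $\varphi$, and so $v=0$.

Since $\varphi$ is holomorphic in $b\in\Omega$ in the graph norm, the functions with real $b>1$ already span a core. For these, $A_z|\varphi|\in L^2$, so Fubini's theorem gives $\langle A_zw,\varphi\rangle=\langle w,e^{zH}\varphi\rangle$. If $A_zw\in L^2$, self-adjointness now shows that $w$ is in the domain and that $e^{zH}w=A_zw$. Conversely, if $w$ is in the domain, approximate it from the core, and note that $w\mapsto A_zw(x)$ is continuous on $L^2$ for each $x$. $\square$

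**Lemma 5.** *Let $\varphi\in C_c^\infty(\mathbb R^d)$ be real and radial, with $\|\varphi\|=1$. Let $F\in C_c^\infty(\mathbb R)$ be real and supported in $[\omega_-,\omega_+]$, with $F(|y|^2)=1$ on the support of $\varphi$. For $L\ge1$ there are real radial functions $\varphi_L$ with the following properties, where $w_L(y)=L^{-d/4}\varphi_L(y/\sqrt L)$ and $\widehat{w_L}$ is its unitary Fourier transform.*

1. *As $L\to\infty$, $\varphi_L\to\varphi$ in $H^s$ and in $L^2(|y|^{2s}dy)$.*
2. *$I(w_L)\le C_Fe^{\pi L\omega_+/4}$ and $I(\widehat{w_L})\le C_Fe^{-\pi L\omega_-/4}$.*
3. *Both $w_L$ and $\widehat{w_L}$ are limits, in the norm $\|\cdot\|_{H^s}+I^{1/2}$, of real linear combinations of the $\gamma_b$ with $b>1$.*

*Proof.* Write $F(\omega)=\int\check F(t)e^{it\omega}dt$, and define

$$F_L(\omega)=\frac{L}{\sqrt\pi}\int F(\omega')e^{-L^2(\omega-\omega')^2}d\omega'=\int\check F(t)e^{-t^2/4L^2}e^{it\omega}dt.$$

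Put $H_L=|y|^2+L^{-2}\Delta$ and $\varphi_L=F_L(H_L)\varphi$. This function is real and radial.

(1) Fix an integer $k>s$. Let $\Sigma$ be the space with norm $\sum_{|a|+|a'|\le k}\|y^a\partial^{a'}w\|$. Conjugation by $e^{itH_L}$ sends the position and momentum operators to linear combinations of them, with coefficients $\cosh(2t/L)$ and $\pm L^{\pm1}\sinh(2t/L)$. Hence

$$\|e^{itH_L}\|_{\Sigma\to\Sigma}\le C_k(1+|t|)^ke^{2k|t|/L}. \tag{13}$$

The factor $e^{-t^2/4L^2}$ absorbs the exponential, so $\varphi_L$ is bounded in $\Sigma$. By Duhamel's formula, $e^{itH_L}\varphi\to e^{it|y|^2}\varphi$ in $L^2$ for each $t$. Thus $\varphi_L\to F(|y|^2)\varphi=\varphi$ in $L^2$, and interpolation proves (1).

(2) Let $w^0=L^{-d/4}\varphi(\cdot/\sqrt L)$. The dilation carries $LH_L$ to $H$, and the Fourier transform carries $H$ to $-H$. Therefore

$$w_L=F_L(H/L)w^0,\qquad\widehat{w_L}=F_L(-H/L)\widehat{w^0}.$$

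The first formula for $F_L$ gives $e^{\pm\pi L\omega/8}|F_L(\omega)|\le C_Fe^{\pm\pi L\omega_\pm/8}$ for all $\omega$. Now apply Lemma 4.

(3) Fix $L$. Let $X$ be the intersection of $\Sigma$ with the domain of $e^{\pi H/8}$, equipped with the sum of the norms. Let $X_0$ be the closed complex span of $\{\gamma_b:b>1\}$ in $X$. By (13) and the bounds in (2), the operator $\mathcal T=F_L(\pm H/L)$ is bounded from $\Sigma$ to $X$.

The map $b\mapsto\gamma_b$ is holomorphic from $\Omega$ to $X$, so $\gamma_b\in X_0$ for all $b\in\Omega$. By (12), $e^{i\theta H}\gamma_b\in X_0$ for $b>1$. The Fourier integral defining $\mathcal T\gamma_b$ converges in $X$, by (13), and hence $\mathcal T\gamma_b\in X_0$.

The $\gamma_b$ with $b>1$ span a dense subspace of the radial functions in $\Sigma$. Indeed, their closed span contains all $b$-derivatives of $\gamma_b$ at $b=1$, and thus all radial Hermite functions. Consequently $\mathcal T$ maps every radial function in $\Sigma$ into $X_0$. Taking real parts of the approximating combinations proves (3). $\square$

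## VI. Conclusion

For bi-invariant, inverse invariant step densities in a Sobolev ball of order $s>d/2$, and a fixed known intensity, formula (1) gives the best possible rate of decompounding at every Brownian noise level $\tau\in[0,1]$. Knowing $\tau$ does not improve this rate. On every non-flat compact symmetric space, the rank rate survives only very small noise. The dimension rate of [1] is the minimax rate at the level $\tau=m^{-1/(2s+d)}$, where the blurred atom stops masking a region of space and starts limiting the resolution in frequency.

Theorem 2 gives the exact constants at the two ends of this transition, as iterated limits and for known $\tau$. We have not determined the constants for unknown $\tau$, or along $\tau=m^{-\beta}$ with $\beta\ne1/(2s+d)$. Smoothness $s\le d/2$ and unknown intensity are also not covered.
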